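\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate,algorithm,hyperref}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\tW}{\widetilde W}
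\newcommand{\tZ}{\widetilde Z}
\newcommand{\ts}{\widetilde\sigma}
\newcommand{\one}{\mathbf 1}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Policy Iteration for Semilinear Stochastic Hamilton--Jacobi--Bellman
Equations without Super-Parabolicity:\\ the Threshold for Exponential Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Molla and Qiu proved exponential convergence of policy iteration for semilinear
stochastic Hamilton--Jacobi--Bellman equations with regular data, bounded drift
and uniformly non-degenerate idiosyncratic noise. We determine how far this
extends, for bounded rewards and in the weak formulation. Fix a process, adapted
to the common noise and with finite time integral $\Lambda_T$, that is to bound
the squared drift-to-noise ratio. Convergence is exponential for all problems
obeying this bound if and only if $\Lambda_T$ has some exponential moment. In
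general, the worst-case error after $n$ steps is estimated from both sides by the
tail of $\Lambda_T$ at levels within a logarithmic factor of $n$. For bounded
drift and rough Bergomi variance $V$, the worst-case error is
$\exp(-(1+o(1))(\log n)^2/(2\Var\log V_T))$, and it is attained with bounded
Lipschitz data and a Lipschitz feedback map. For bounded drift and Heston variance
under the strict Feller condition, convergence is geometric, and a bang-bang
example converges no faster. The examples use one spare coordinate of the common
noise.
\end{abstract}

\section{Introduction}

Fix $T>0$, and let $(\Omega,\cF,\bP)$ be the canonical space of two independent
$m$-dimensional Wiener processes, the common noise $W$ and the idiosyncratic noise
$\tW$. Write $\bF=(\cF_t)$ for the augmented filtration of the pair,
$\bF^W=(\cF^W_t)$ for that of $W$, and $\cP^W$ for the $\bF^W$-predictable
$\sigma$-algebra. A control $\alpha$ with values in a compact set $A\subset\bR^l$
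acts on the $\bR^d$-valued state
\begin{equation}\label{state}
dX_s=b^{\alpha_s}(s,X_s)\,ds+\sigma(s,X_s)\,dW_s+\ts(s,X_s)\,d\tW_s,\qquad X_t=x.
\end{equation}
The aim is to maximize the conditional expectation of
$\int_t^Tf^{\alpha_s}(s,X_s)\,ds+G(X_T)$. All coefficients may depend on the past
of $W$. The value $v(t,x)$ is then a random field, associated with Peng's
stochastic Hamilton--Jacobi--Bellman (SHJB) equation \cite{Peng}
\begin{equation}\label{shjb}
\begin{cases}
-dv=\Big(\tr\big[\tfrac12(\sigma\sigma^\cT+\ts\ts^\cT)D_x^2v+D_x\psi\,\sigma^\cT\big]
+\sup_{a\in A}\big(b^a\cdot D_xv+f^a\big)\Big)dt-\psi\,dW_t,\\
v(T,\cdot)=G.
\end{cases}
\end{equation}

Molla and Qiu \cite[Theorem 1.1]{MQ} showed that the iterates $v^n$ of Howard's
algorithm satisfy $\bE|v^n(t,x)-v(t,x)|^2\le Cq^n$ with $q<1/2$. Besides
regularity of the data and of the feedback map, they assume a bounded drift and
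the super-parabolicity condition $\ts\ts^\cT\ge\gamma I$, with a deterministic
$\gamma>0$. This condition excludes the standard stochastic volatility models
\cite{BFG,Heston}, a natural source of backward SPDEs \cite{BQY}, in which
$\ts\ts^\cT$ is a multiple of a variance process that comes arbitrarily close to
zero.

With random coefficients, it is natural to allow a random bound instead. We only
require
\begin{equation}\label{clock}
b^a=\ts\,\eta^a,\qquad |\eta^a(t,x)|^2\le\kappa_t,\qquad
\Lambda_t:=\int_0^t\kappa_s\,ds<\infty\quad\text{a.s.},
\end{equation}
where $\eta^a:=\ts^+b^a$, the matrix $\ts^+$ is the pseudoinverse of $\ts$, and
$\kappa$ is $\cP^W$-measurable. We call $\Lambda$ a \emph{clock} for the problem.
If $|b|\le K$ and $\ts\ts^\cT\ge V_tI$, one may take $\kappa=K^2/V$. We show that
the tail of $\Lambda_T$ governs the worst-case speed of policy iteration.

\subsection{Main Results}

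We study the scheme of \cite{MQ}, recalled in Algorithm \ref{alg}. Since
\eqref{shjb} need not be super-parabolic, we interpret the scheme through its
backward stochastic differential equations (BSDEs), in the weak formulation of the
control problem; see Section \ref{sec:bsde}. In our examples the gradients
$D_xv^n$ exist wherever they are needed, and the improvement step holds as
written.

\begin{algorithm}[h]
\caption{Policy iteration for the SHJB equation}\label{alg}
Start from a constant policy $a^0$. For $n=0,1,2,\dots$:
\begin{enumerate}
\item \textbf{Evaluation.} Let $v^n$ be the gain of the policy $a^n$. It
corresponds to the linear equation obtained from \eqref{shjb} by replacing the
supremum with the value at $a=a^n(t,x)$.
\item \textbf{Improvement.} Choose
$a^{n+1}(t,x)\in\arg\max_{a\in A}\big(b^a\cdot D_xv^n+f^a\big)(t,x)$.
\end{enumerate}
\end{algorithm}

A \emph{problem} means a set of data satisfying Assumption \ref{ass} below. In
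essence, this asks for \eqref{clock} and for a total reward bounded by a constant
$R/2$. We measure the error by
\[
\Delta_n(t,x):=\bE\big[v(t,x)-v^n(t,x)\big],\qquad
\overline\Delta_n:=\sup_{t,x}\Delta_n(t,x).
\]
Because $0\le v-v^n\le R$, the mean-square error of \cite{MQ} lies between
$\Delta_n^2$ and $R\Delta_n$. The two notions of exponential convergence therefore
agree. The first theorem needs no regularity of $b$, $f$, $G$ in $x$, and none of
the feedback map.

\begin{thm}\label{thm:upper}
For every problem with clock $\Lambda$, and all $\theta\in(0,1]$, $L>0$ and
$n\ge0$,
\begin{equation}\label{master}
\overline\Delta_n\le 2R\left(\exp\Big(-\frac{\theta n}{500\log(e/\theta)}\Big)
\bE\big[e^{\theta(\Lambda_T\wedge L)}\big]+e^{\theta L}\,\bP(\Lambda_T>L)\right).
\end{equation}
In particular:
\begin{enumerate}[(i)]
\item if $\bE e^{\theta\Lambda_T}<\infty$ for some $\theta>0$, then
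$\overline\Delta_n\le Cq^n$ for some $C<\infty$ and $q<1$;
\item for $\eps\in(0,1)$, $n\ge2$ and $L_n:=\eps n/(500\log n)$,
\[
\overline\Delta_n\le4R\,\max\big\{\bP(\Lambda_T>L_n),\,e^{-L_n}\big\}^{1-\eps}.
\]
\end{enumerate}
\end{thm}

For the lower bounds we take $m\ge2$, write $W=(W',W^m)$, and let the clock or the
variance be adapted to $W'$. The spare coordinate $W^m$ serves only to merge
countably many examples into one. All examples have $d=1$, $A=[0,1]$ and
$a^0\equiv0$.

\begin{thm}\label{thm:lower}
Let $\kappa\ge0$ be any process that is predictable for the filtration of $W'$ and
has $\Lambda_T<\infty$ a.s. There is a problem with clock $\Lambda$ and $R=4$ such
that, with absolute constants $c,C>0$,
\[
\Delta_n(0,0)\ge\frac{c}{(\log n)^2}\,\bP(\Lambda_T>Cn\log n),\qquad n\ge2.
\]
If $\bE e^{\theta\Lambda_T}=\infty$ for all $\theta>0$, the same problem has
$\limsup_n\Delta_n(0,0)^{1/n}=1$. Hence policy iteration converges exponentially
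for all problems with clock $\Lambda$ if and only if
$\bE e^{\theta\Lambda_T}<\infty$ for some $\theta>0$.
\end{thm}

For instance, a tail $\bP(\Lambda_T>L)=L^{-p+o(1)}$ gives the worst-case error
$n^{-p+o(1)}$. A tail $\exp(-L^{p+o(1)})$ with $0<p<1$ gives $\exp(-n^{p+o(1)})$.

The example in Theorem \ref{thm:lower} has a bang-bang feedback map. Its drift and
noise are built from $\kappa$ and may be unbounded. We next prescribe the noise
and keep the drift bounded. Say that a problem \emph{has variance at least $V$} if
$b$ is bounded and $\ts\ts^\cT\ge V_tI$. Call it \emph{regular} if the following
hold with deterministic constants:
\begin{itemize}
\item $b$, $f$, $G$ and their first $x$-derivatives are bounded and continuous in
$(t,x,a)$, and $b,f$ are Lipschitz in $a$;
\item $G$ and $\sup_af^a$ are bounded in $H^{1,2}(\bR^d)$;
\item the maximizer of $a\mapsto b^a\cdot p+f^a$ is unique and Lipschitz in
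$(x,p)$.
\end{itemize}
These conditions cover what \cite{MQ} asks of $b$, $f$ and $G$. The Lipschitz
condition on the maximizer is stated there in the variable $\ts^\cT p$. For an
$x$-independent scalar noise coefficient that is bounded above and away from zero,
the two versions are equivalent.

\begin{thm}[Lognormal variance]\label{thm:bergomi}
Let $\log V$ be a continuous Gaussian process adapted to $W'$, with
$\Sigma^2:=\Var(\log V_T)=\max_{t\le T}\Var(\log V_t)>0$. Every problem with
variance at least $V$ satisfies
\[
\limsup_{n\to\infty}\frac{\log\overline\Delta_n}{(\log n)^2}\le-\frac1{2\Sigma^2}.
\]
There is a regular problem with $\ts\ts^\cT=V$ for which
\[
\lim_{n\to\infty}\frac{\log\Delta_n(0,0)}{(\log n)^2}=-\frac1{2\Sigma^2}.
\]
\end{thm}

The theorem applies to the rough Bergomi variance \cite{BFG}
\[
V_t=V_0\exp\Big(\nu\sqrt{2H}\int_0^t(t-s)^{H-1/2}\,dW^1_s-\tfrac12\nu^2t^{2H}\Big),
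\]
with $\Sigma^2=\nu^2T^{2H}$. Exponential convergence thus fails in this model,
even for regular problems.

\begin{thm}[Heston variance]\label{thm:heston}
Let $dV_t=(k_0-k_1V_t)\,dt+\nu\sqrt{V_t}\,dW^1_t$, with $V_0>0$, $k_1\ge0$ and
$2k_0>\nu^2>0$. Every problem with variance at least $V$ satisfies
$\overline\Delta_n\le Cq^n$ for some $C<\infty$ and $q<1$. There is a problem with
$\ts\ts^\cT=V$, with $b,f,G$ bounded and uniformly Lipschitz in $x$, and with a
bang-bang feedback map, such that $\Delta_n(0,0)\ge q_0^{\,n+1}$ for some $q_0>0$
and all $n$.
\end{thm}

In the examples of Theorems \ref{thm:bergomi} and \ref{thm:heston}, the
coefficient $\sigma$ may be any prescribed $x$-independent process; see Remark
\ref{rmk:shift}. Correlation between the state and its variance is therefore
allowed.

\subsection{Literature, contributions, and organization of the paper}

Policy iteration is due to Howard \cite{Howard}, and its relation to Newton's
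method was studied by Puterman and Brumelle \cite{PB}. For non-degenerate
Markovian diffusions with controlled drift, Kerimkulov, \v Si\v ska and Szpruch
\cite{KSS} obtained an exponential rate by a BSDE contraction argument, which
\cite{MQ} carries over to random coefficients. Faster rates are known in uniformly
non-degenerate Markovian settings: see \cite{IRZ} for superlinear convergence,
\cite{MWZ} for a doubly exponential rate under entropy regularization, and
\cite{GGKTZ} for local quadratic convergence. Possama\"i and Tangpi \cite{PT} prove
an exponential rate for a modified iteration in non-Markovian problems; their
drift-control result assumes a bounded drift-to-noise ratio. Wang and Zhou
\cite{WZ} allow controlled diffusion and coefficients that grow in $x$. They obtain
algebraic upper bounds under uniform non-degeneracy and a large discount rate. For
deterministic problems with artificial viscosity, the upper bounds of
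\cite{TTZ,CK} deteriorate as the viscosity vanishes.

We do not know of an earlier necessary and sufficient condition of the kind in
Theorem \ref{thm:lower}, or of matching bounds under stochastic volatility. The
classical contraction argument for BSDEs with a random Lipschitz coefficient
\cite{EH} uses the weight $e^{\theta\Lambda_t}$ with $\theta$ sufficiently large.
Theorem \ref{thm:upper} works with arbitrarily small $\theta$, and it gives a rate
when no exponential moment exists.

Several ingredients have precedents. The BSDE form of the scheme and its
monotonicity are as in \cite{KSS,MQ}. Controlling the Bellman residual by the
increments $v^{n+1}-v^n$ is an idea used in \cite{Miao,WZ}; here it is made
quantitative by applying It\^o's formula to a concave function of the increment and
a random weight. In our examples, the region where the control is switched on grows
only a little at each step. This resembles the chain constructions for finite
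Markov decision processes, such as the deceleration lane in \cite{Fearnley}. The
gradient bound that limits this growth uses reflection coupling \cite{LR,Cranston}.
Random coefficients add a difficulty, because $v^n(t,\cdot)$ averages over all
futures of $W$, including those in which the iteration is fast. We handle it by
paying the terminal reward only on a chosen event. In one family of examples we
also scale the running cost by the conditional probability of that event.

Section \ref{sec:prelim} gives the setting. Section \ref{sec:upper} proves Theorem
\ref{thm:upper}, and Section \ref{sec:lower} constructs the examples and proves
Theorems \ref{thm:lower}--\ref{thm:heston}. Section \ref{sec:conclusion} records
what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $\bE_t$ and $\bP_t$ for conditional expectation and probability given
$\cF_t$, and we set $\cG_t:=\cF_t\vee\cF^W_T$. The process $\tW$ remains a Wiener
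process in the filtration $(\cG_t)$. Martingales of $\bF$ and $\bF^W$ are taken in
their continuous versions. A dot denotes a time derivative, and logarithms are
natural. The positive constants $c,C$ may change from line to line.

\subsection{Assumptions and Auxiliary Results}

\begin{ass}\label{ass}
\begin{enumerate}[(i)]
\item The coefficients $b^a,f^a,\sigma,\ts$ are
$\cP^W\otimes\cB(\bR^d)$-measurable, $b$ and $f$ are continuous in $a$, and $G$ is
$\cF^W_T\otimes\cB(\bR^d)$-measurable. With $b$ replaced by $0$, equation
\eqref{state} has a unique strong solution from every $(t,x)$.
\item There are a constant $R>0$ and a $\cP^W$-measurable process $\bar f$ such
that $|f^a(t,x)|\le\bar f_t$ and $|G(x)|+\int_0^T\bar f_s\,ds\le R/2$ for all
$t,x,a$.
\item Condition \eqref{clock} holds.
\end{enumerate}
\end{ass}

Our examples are assembled from problems of the following kind.

\begin{defn}\label{def:scalar}
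A problem is \emph{scalar} if $d=1$, $\sigma=0$, $\ts=(\sqrt{V_t},0,\dots,0)$ with
$V\ge0$ independent of $x$, $G$ is continuous in $x$, and
$|b^a|+|f^a|\le\varrho_tV_t$ for some continuous $\bF^W$-adapted process
$\varrho$. We then put $Q_t:=\int_0^tV_s\,ds$.
\end{defn}

\begin{rmk}\label{rmk:shift}
Let $\sigma_t$ be $\cP^W$-measurable with $\int_0^T|\sigma_t|^2dt<\infty$ a.s.,
and set $M_t=\int_0^t\sigma_s\,dW_s$. In a problem without common noise in the
state, add $\sigma_t\,dW_t$ to the state equation and replace $x$ by $x-M_t$ in all
the data. The process $X-M$ then solves the original problem, so $\Delta_n(0,0)$
is unchanged. Regularity is preserved as well. It therefore suffices to construct
examples with $\sigma=0$.
\end{rmk}

We need two standard Gaussian estimates. If $\xi$ is a continuous centered
Gaussian process on $[0,T]$ with maximal variance $\Sigma^2$, the Borell--TIS
inequality \cite[Theorem 2.1.1]{AT} states that $\bE\max\xi<\infty$ and
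\begin{equation}\label{borell}
\bP(\max\xi>\bE\max\xi+u)\le e^{-u^2/(2\Sigma^2)},\qquad u>0.
\end{equation}
If $\mathbf B$ is a finite-dimensional Wiener process and $\phi$ is a fixed
Lipschitz path with $\phi_0=0$, the Cameron--Martin formula and the small ball
estimate for $\mathbf B$ give
\begin{equation}\label{smallball}
\bP\Big(\max_{[0,T]}|\mathbf B-\phi|\le r\Big)
\ge e^{-\frac12\int_0^T|\dot\phi|^2dt}\;\bP\Big(\max_{[0,T]}|\mathbf B|\le r\Big)
\ge c\,e^{-C/r^2},\qquad r>0.
\end{equation}

\subsection{Feedback Control Map and Change of Measure}

A feedback control map is a
$\cP^W\otimes\cB(\bR^d)\otimes\cB(\bR^m)$-measurable selection
\[
\boldsymbol\alpha(t,x,z)\in\arg\max_{a\in A}\big(\eta^a(t,x)\cdot z+f^a(t,x)\big).
\]
One exists by the measurable maximum theorem, and we regard it as part of the
problem. For $z=\ts^\cT p$, the expression being maximized is $b^a\cdot p+f^a$.

Fix a starting point $(t,x)$. From now on, $X$ denotes the solution of
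\eqref{state} \emph{without drift}. A control is an $A$-valued $\bF$-predictable
process $\alpha$ on $[t,T]$. Write $\eta^\alpha_s=\eta^{\alpha_s}(s,X_s)$ and
$f^\alpha_s=f^{\alpha_s}(s,X_s)$, and set
\[
\frac{d\bP^\alpha}{d\bP}
=\exp\Big(\int_t^T\eta^\alpha_s\cdot d\tW_s-\frac12\int_t^T|\eta^\alpha_s|^2ds\Big),
\qquad d\tW^\alpha_s=d\tW_s-\eta^\alpha_s\,ds.
\]
The bound $\Lambda_T$ on $\int_t^T|\eta^\alpha|^2ds$ is finite and
$\cG_0$-measurable, so Novikov's condition holds conditionally on $\cG_0$. Thus
$\bP^\alpha$ is a probability measure equivalent to $\bP$. Under it,
$(W,\tW^\alpha)$ is an $\bF$-Wiener process, $\tW^\alpha$ is a $(\cG_s)$-Wiener
process, and $X$ solves \eqref{state} with the noise $(W,\tW^\alpha)$. In
particular,
\begin{equation}\label{Wlaw}
\bE^\alpha_s\,\xi=\bE_s\,\xi=\bE[\xi\,|\,\cF^W_s]
\qquad\text{for every $\cF^W_T$-measurable }\xi\ge0.
\end{equation}

\section{Convergence Analysis}\label{sec:upper}

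\subsection{BSDE Representations}\label{sec:bsde}

Define
\[
Y^\alpha_s:=\bE^\alpha_s\Big[G(X_T)+\int_s^Tf^\alpha_r\,dr\Big],\qquad
v(t,x):=\esssup_\alpha Y^\alpha_t.
\]
Then $|Y^\alpha|\le R/2$. The martingale representation property is preserved by
an equivalent change of measure. Hence, with
$F_s(a,z):=\eta^a(s,X_s)\cdot z+f^a(s,X_s)$,
\begin{equation}\label{bsde}
dY^\alpha_s=-F_s(\alpha_s,\tZ^\alpha_s)\,ds+Z^\alpha_s\cdot dW_s
+\tZ^\alpha_s\cdot d\tW_s,\qquad Y^\alpha_T=G(X_T),
\end{equation}
for unique predictable processes $Z^\alpha,\tZ^\alpha$. Algorithm \ref{alg} is the
recursion
\begin{equation}\label{iteration}
\alpha^0\equiv a^0,\qquad
(Y^n,Z^n,\tZ^n):=(Y^{\alpha^n},Z^{\alpha^n},\tZ^{\alpha^n}),\qquad
\alpha^{n+1}_s:=\boldsymbol\alpha(s,X_s,\tZ^n_s),
\end{equation}
with $v^n(t,x):=Y^n_t$. These are the BSDEs of \cite[Proposition 3.1]{MQ}.
Introduce the residual and the increments
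\[
r^n_s:=F_s(\alpha^{n+1}_s,\tZ^n_s)-F_s(\alpha^n_s,\tZ^n_s)\ge0,\qquad
D^n:=Y^{n+1}-Y^n,\qquad \zeta^n:=\tZ^{n+1}-\tZ^n.
\]
By \eqref{bsde}, for every control $\alpha$,
\begin{equation}\label{increment}
dD^n=\big(-r^n+(\eta^\alpha-\eta^{\alpha^{n+1}})\cdot\zeta^n\big)ds
+(Z^{n+1}-Z^n)\cdot dW+\zeta^n\cdot d\tW^\alpha.
\end{equation}

\begin{lem}\label{lem:basic}
We have $Y^{n+1}\ge Y^n$. For every control $\alpha$ and every stopping time
$\tau$ with values in $[s,T]$,
\begin{equation}\label{residual}
Y^\alpha_s-Y^n_s\le\bE^\alpha_s\Big[R\,\one_{\{\tau<T\}}+\int_s^\tau r^n_u\,du\Big].
\end{equation}
\end{lem}

\begin{proof}
Take $\alpha=\alpha^{n+1}$ in \eqref{increment}. Then $D^n$ is a bounded
$\bP^{\alpha^{n+1}}$-supermartingale with $D^n_T=0$, so $D^n\ge0$. For a general
$\alpha$, the drift of $Y^\alpha-Y^n$ under $\bP^\alpha$ is
$F(\alpha^n,\tZ^n)-F(\alpha,\tZ^n)\ge-r^n$. Moreover,
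$Y^\alpha_\tau-Y^n_\tau\le R\one_{\{\tau<T\}}$. Localization, followed by bounded
and monotone convergence, gives \eqref{residual}.
\end{proof}

For scalar problems, \eqref{iteration} is an iteration on feedback policies.

\begin{lem}\label{lem:feedback}
Consider a scalar problem and a $\cP^W\otimes\cB(\bR)$-measurable policy $a$. There
is an $\bF^W$-adapted random field $v^a$ such that $v^a(s,\cdot)\in C^1(\bR)$ for
$V_s\,ds\,d\bP$-a.e.\ $(s,\omega)$, with the following property. For every starting
point, the control $\alpha_s=a(s,X_s)$ satisfies
\[
Y^\alpha_\tau=v^a(\tau,X_\tau)\quad\text{at every stopping time }\tau\in[t,T],
\qquad \tZ^\alpha_s=\ts^\cT_sD_xv^a(s,X_s)\quad\text{a.e.}
\]
\end{lem}

\begin{proof}
Freeze the path of $W$ and consider
\[
\partial_su+\tfrac12V_su_{xx}+b^au_x+f^a=0,\qquad u(T,\cdot)=G.
\]
On the time scale $Q_s$, this is the heat equation with bounded measurable drift
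and source. Duhamel's series gives a bounded continuous solution. It is measurable
in $W$ and is $C^1$ in $x$ while $Q_s<Q_T$. On that time scale it belongs locally
to the parabolic Sobolev spaces, so It\^o's formula applies
\cite[Section 2.10]{Krylov}. In the filtration $(\cG_s)$ we get
\begin{equation}\label{quenched}
u(s,X_s)+\int_t^sf^\alpha_r\,dr=u(t,x)+\int_t^su_x(r,X_r)\,\ts_r\,d\tW^\alpha_r.
\end{equation}
Consequently $|u|\le R/2$ and $Y^\alpha_\tau=\bE^\alpha_\tau\,u(\tau,X_\tau)$.
Define $v^a(s,y)$ by averaging $u(s,y)$ over the increments of $W$ after time $s$.
Under $\bP^\alpha$, the increments of $W$ after $\tau$ are independent of
$\cF_\tau$. This gives $Y^\alpha_\tau=v^a(\tau,X_\tau)$.

Next, test the total reward against $\int\varphi\cdot d\tW^\alpha$, for bounded
$\bF$-predictable $\varphi$. Comparing \eqref{bsde} with \eqref{quenched} yields
$\tZ^\alpha_s=\bE^\alpha_s[\ts_s^\cT u_x(s,X_s)]$ a.e. Let
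$\tau_N:=T\wedge\inf\{s:\varrho_s+Q_s\ge N\}$. The interior gradient estimate for
the heat equation with bounded drift and source gives
\[
\|u_x(s,\cdot)\|_\infty\le C_N\big(1+(Q_{\tau_N}-Q_s)^{-1/2}\big),\qquad s<\tau_N,
\]
with a deterministic $C_N$. Thus $\int_0^{\tau_N}\|u_x(s,\cdot)\|_\infty\,dQ_s$ is
bounded, and $\bE_s\|u_x(s,\cdot)\|_\infty<\infty$ for $V_s\,ds\,d\bP$-a.e.\
$(s,\omega)$. At such points, dominated convergence shows that $v^a(s,\cdot)$ is
$C^1$ and that $D_xv^a$ is the corresponding average of $u_x$. The formula for
$\tZ^\alpha$ follows.
\end{proof}

By induction, a scalar problem has $\alpha^n_s=a^n(s,X_s)$ and $v^n=v^{a^n}$, where
the policies $a^{n+1}=\boldsymbol\alpha(\cdot,\cdot,\ts^\cT D_xv^n)$ do not depend
on the starting point. Where $V_s=0$ we have $b=f=0$, and the action is irrelevant.

\subsection{Convergence Estimates}

We estimate a block of $k$ iterations at once. Their increments add up to at most
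the error at the start of the block, and this forces the average residual to be
small. Put $\Lambda^L:=\Lambda\wedge L$.

\begin{lem}\label{lem:block}
Let $S$ be a continuous $\bF^W$-supermartingale, bounded above and away from zero,
such that $Y^\alpha-Y^n\le S$ for all controls $\alpha$. Then, for all integers
$k\ge8$, all $L>0$, all $s\in[t,T]$ and all controls $\alpha$,
\[
Y^\alpha_s-Y^{n+k}_s\le R\,\bP_s(\Lambda_T>L)
+\frac{11\log k}{k}\Big(S_s+\bE_s\int_s^TS\,d\Lambda^L\Big).
\]
\end{lem}

\begin{proof}
Set $\tau:=s\vee\big(T\wedge\inf\{u:\Lambda_u>L\}\big)$. Then $d\Lambda=d\Lambda^L$
on $[s,\tau]$, and $\{\tau<T\}\subset\{\Lambda_T>L\}$. Let
\[
\beta:=1-\frac1{\log k}\in\big(\tfrac12,1\big),\qquad
\phi(y):=(y+1/k)^\beta,\qquad y^j:=D^j/S\quad(n\le j<n+k).
\]
By Lemma \ref{lem:basic} and the hypothesis, $y^j\ge0$ and $\sum_jy^j\le1$.
Concavity of $\phi$ gives
\begin{equation}\label{jensen}
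\phi'(y^j)\ge\beta2^{\beta-1},\qquad \frac1k\sum_j\phi(y^j)\le(2/k)^\beta.
\end{equation}

The function $(D,S)\mapsto S\phi(D/S)=(D+S/k)^\beta S^{1-\beta}$ is concave, and it
is increasing in $S$. Apply It\^o's formula to $S\phi(y^j)$ under $\bP^\alpha$,
using \eqref{increment}. The martingale part of $S$ is an integral against $W$
alone. The second-order terms arising from $W$ are nonpositive by concavity, and so
is the term arising from the decreasing part of $S$. The remaining drift is at most
\begin{align*}
\phi'(y^j)\big(-r^j+2\sqrt\kappa\,|\zeta^j|\big)-\frac{|\phi''(y^j)|}{2S}|\zeta^j|^2
&\le-\phi'(y^j)\,r^j+2\kappa S\,\frac{\phi'(y^j)^2}{|\phi''(y^j)|}\\
&\le-\beta2^{\beta-1}r^j+\frac{2\beta}{1-\beta}\,\kappa S\phi(y^j).
\end{align*}
Since $S\phi(y^j)\ge0$, localization and monotone convergence give
\[
\beta2^{\beta-1}\,\bE^\alpha_s\int_s^\tau r^j\,du
\le S_s\phi(y^j_s)+\frac{2\beta}{1-\beta}\,\bE^\alpha_s\int_s^TS\phi(y^j)\,d\Lambda^L.
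\]
Average over $j$, and use \eqref{jensen}, \eqref{Wlaw} and $k^{-\beta}=e/k$:
\[
\frac1k\sum_j\bE^\alpha_s\int_s^\tau r^j\,du
\le\frac{2e}{k}\Big(\frac{S_s}{\beta}+2\log k\;\bE_s\int_s^TS\,d\Lambda^L\Big)
\le\frac{11\log k}{k}\Big(S_s+\bE_s\int_s^TS\,d\Lambda^L\Big).
\]
Finally, $Y^\alpha-Y^{n+k}\le\frac1k\sum_j(Y^\alpha-Y^j)$ by monotonicity. The
claim follows from \eqref{residual} and \eqref{Wlaw}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Let $k:=\lceil k_*\rceil$, where $k_*:=300\,\theta^{-1}\log(e/\theta)$. We have
$\log k_*\le6\log(e/\theta)$, and $(\log y)/y$ decreases for $y\ge e$. Hence
$44(\log k)/k\le\theta$, and
\begin{equation}\label{half}
\frac{11\log k}{k}\Big(1+\frac1\theta\Big)\le\frac12.
\end{equation}
For $i\ge0$ define
\[
\xi_i:=2^{-i}+2\cdot\one_{\{\Lambda_T>L\}},\qquad
S^i_s:=R\,\bE_s\big[\xi_i\,e^{\theta(\Lambda^L_T-\Lambda^L_s)}\big].
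\]
Each $S^i$ is a continuous $\bF^W$-supermartingale, bounded above and away from
zero. It satisfies
\[
\bE_s\int_s^TS^i\,d\Lambda^L
=R\,\bE_s\Big[\xi_i\int_s^Te^{\theta(\Lambda^L_T-\Lambda^L_u)}\,d\Lambda^L_u\Big]
\le\frac{S^i_s}{\theta}.
\]
We claim that $Y^\alpha-Y^{ik}\le S^i$ for all $\alpha$. For $i=0$ this holds
because $S^0\ge R$. If it holds for $i$, Lemma \ref{lem:block} and \eqref{half}
give
\[
Y^\alpha_s-Y^{(i+1)k}_s\le R\,\bP_s(\Lambda_T>L)+\tfrac12S^i_s\le S^{i+1}_s,
\]
since $\one_{\{\Lambda_T>L\}}+\xi_i/2=\xi_{i+1}$. This proves the claim.

Take $i=\lfloor n/k\rfloor$. Then
\[
\Delta_n(t,x)\le\bE S^i_t\le S^i_0
=R\Big(2^{-i}\,\bE e^{\theta\Lambda^L_T}+2e^{\theta L}\,\bP(\Lambda_T>L)\Big).
\]
As $2^{-i}\le2e^{-n(\log2)/k}$ and $k/\log2\le500\,\theta^{-1}\log(e/\theta)$, this
is \eqref{master}.

For (i), we may assume $\theta\le1$. Let $L\to\infty$, and note that
$e^{\theta L}\bP(\Lambda_T>L)\to0$.

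For (ii), put $L=L_n$ and write $\max\{\bP(\Lambda_T>L),e^{-L}\}=e^{-y}$, so that
$0\le y\le L$. If $y\le1$, the bound follows from $\overline\Delta_n\le R$.
Otherwise take $\theta=\eps y/L\in[\eps/L,1]$. Then $\log(e/\theta)\le\log n$, so
the first exponential in \eqref{master} is at most $e^{-y}$. Since
$e^{\theta L}=e^{\eps y}$, we obtain $\overline\Delta_n\le4Re^{-(1-\eps)y}$.
\end{proof}

In particular, $\overline\Delta_n\to0$ for every problem.

\section{Lower Bounds}\label{sec:lower}

The building blocks of this section are scalar problems with
\begin{equation}\label{form}
A=[0,1],\qquad b^a(t,x)=\dot\chi_t\,a,\qquad f^0=0,\qquad G\ge0,\qquad a^0\equiv0.
\end{equation}
Here $\chi$ is adapted, nondecreasing and absolutely continuous, and it vanishes on
$[0,t_0]$ for some deterministic $t_0\in[0,T)$. The controller may stay idle for
free, or may pay to move right, towards the terminal reward. That reward is paid
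only on an event $B\in\cF^W_T$, and we put $\pi_t:=\bP_t(B)$. By Lemma
\ref{lem:basic}, $Y^n\ge Y^0\ge0$.

\subsection{A Barrier Estimate}

The next lemma shows that the idle region loses at most a strip of width $h$ at
each iteration.

\begin{lem}\label{lem:barrier}
Let $\mu,h>0$ with $\mu h\ge1$. Let $\Gamma$ be a nondecreasing, absolutely
continuous, $\bF^W$-adapted process, and let $U\ge0$ be a bounded continuous
$\bF^W$-adapted random field. Put $\Gamma^n:=\Gamma-nh$ and
$J^n_t:=U(t,\Gamma^n_t)$. Suppose that on $[t_0,T]$, for all $n\ge0$:
\begin{enumerate}[(a)]
\item $\pi_t(\dot\Gamma_t-\mu V_t/2)\ge0$ a.e., and $G(x)=0$ for $x\le\Gamma_T$;
\item $Y^\alpha_s\le\pi_sU(s,X_s)$ for all starting points and controls, and $J^n$
is nonincreasing;
\item at $x=\Gamma^n_t-z$ with $z\ge h$, the feedback map selects $a=0$ for every
gradient $p\le2\mu\pi_tJ^n_te^{-\mu z}$.
\end{enumerate}
Then, for all $n\ge0$, $t\in[t_0,T)$ and $x\in\bR$,
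\begin{equation}\label{valuebarrier}
v^n(t,x)\le\pi_tJ^n_t\,e^{-\mu(\Gamma^n_t-x)}\qquad\text{a.s.\ on }\{x\le\Gamma^n_t\}.
\end{equation}
\end{lem}

\begin{proof}
Let $(\mathrm H_n)$ be the statement that, for $V_t\,dt\,d\bP$-a.e.\ $(t,\omega)$
with $t>t_0$, we have $a^n(t,x)=0$ for all $x\le\Gamma^n_t$. Clearly
$(\mathrm H_0)$ holds. We assume $(\mathrm H_n)$ and derive \eqref{valuebarrier}
and $(\mathrm H_{n+1})$. By \eqref{bsde} and $(\mathrm H_n)$, the process $Y^n$ is
a $\bP$-martingale as long as $X\le\Gamma^n$.

\emph{The value.} Start $X$ at $(t,x)$ and work on $\{x\le\Gamma^n_t\}$. Let $\tau$
be the first time at which $X=\Gamma^n$, capped at $T$. Set
$\Psi_s:=\pi_se^{-\mu(\Gamma^n_s-X_s)}$. The martingales $\pi$ and $X$ are
orthogonal, so the drift of $\Psi$ is $\mu\Psi(\mu V/2-\dot\Gamma)\le0$. If the
barrier is not hit, then $Y^n_\tau=G(X_T)=0$. If it is hit, (b) gives
$Y^n_\tau\le\pi_\tau J^n_t=J^n_t\Psi_\tau$. Thus
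$v^n(t,x)=\bE_tY^n_\tau\le J^n_t\Psi_t$, which is \eqref{valuebarrier}.

\emph{The gradient.} Work on $\{z:=\Gamma^n_t-x\ge h\}$ and fix $\delta\in(0,h)$.
Put
\[
\rho_s:=\delta+\int_t^s\ts_r\,d\tW_r,\qquad X^\pm_s:=x\pm\rho_s.
\]
The process $X^-$ is the driftless state driven by $-\tW$. Since $a^n$ and $v^n$
depend on $W$ alone, the preceding results apply to both $X^+$ and $X^-$. Let $\tau$
be the first time at which $\rho=0$ or $X^+=\Gamma^n$, capped at $T$. Up to $\tau$
we have $X^-\le X^+\le\Gamma^n$, so Lemma \ref{lem:feedback} gives
\[
v^n(t,x+\delta)-v^n(t,x-\delta)=\bE_t\big[v^n(\tau,X^+_\tau)-v^n(\tau,X^-_\tau)\big].
\]
Let $E:=\{X^+_\tau=\Gamma^n_\tau\}$. Outside $E$ the integrand vanishes: either the
two paths have met, or $\tau=T$ and both terminal rewards are zero. On $E$ it is at
most $\pi_\tau J^n_t$, by (b) and $Y^n\ge0$.

Now consider $\widehat\Psi_s:=\pi_se^{-\mu(\Gamma^n_s-x)}\sinh(\mu\rho_s)$. Up to
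$\tau$ it is bounded and nonnegative, with drift
$\mu\widehat\Psi(\mu V/2-\dot\Gamma)\le0$. On $E$ we have
$\rho_\tau=\Gamma^n_\tau-x\ge h$, and therefore
$\widehat\Psi_\tau=\pi_\tau(1-e^{-2\mu\rho_\tau})/2\ge\pi_\tau/4$. It follows that
\[
v^n(t,x+\delta)-v^n(t,x-\delta)\le4J^n_t\,\widehat\Psi_t
=4\pi_tJ^n_te^{-\mu z}\sinh(\mu\delta).
\]
Use this for rational $x$ and $\delta$, divide by $2\delta$, and let
$\delta\downarrow0$. By Fubini's theorem and the continuity of $D_xv^n(t,\cdot)$,
for $V_t\,dt\,d\bP$-a.e.\ $(t,\omega)$ with $t>t_0$,
\[
D_xv^n(t,\Gamma^n_t-z)\le2\mu\pi_tJ^n_te^{-\mu z}\qquad\text{for all }z\ge h.
\]
Condition (c) now gives $(\mathrm H_{n+1})$.
\end{proof}

We shall compare $v^n$ with the gain $\widehat v$ of the policy
$\one_{\{t>t_0\}}$. Let $0<\rho\le1$, and suppose that
$(\widehat v-v^n)(t_0,x)\ge\Xi$ on $\{\Xi>0\}$ whenever $|x-x_0|\le\rho$, where
$\Xi\ge0$ is $\cF^W_{t_0}$-measurable. Then
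\begin{equation}\label{timezero}
\Delta_n(0,x_0)\ge\bE\big[\Xi\,\one_{\{|X_{t_0}-x_0|\le\rho\}}\big]
\ge\frac\rho3\,\bE\big[\Xi\,(1+Q_{t_0})^{-1/2}\big].
\end{equation}
For the first inequality, switch from $\alpha^n$ to the action $1$ at time $t_0$ on
$\{\Xi>0,\ |X_{t_0}-x_0|\le\rho\}$, and recall that there is no drift before $t_0$.
The second holds because, given $W$, the variable $X_{t_0}-x_0$ is centered
Gaussian with variance $Q_{t_0}$.

\subsection{Two Families of Examples}

In the first family, the running cost is chosen so that $\widehat v$ is almost
explicit. The cost carries the factor $\pi_t$, so the construction works however
unlikely $B$ is.

\begin{prop}\label{prop:first}
Let $16\le\lambda\le L/4$. Suppose that $\chi_T\le1$ and $\dot\chi\le\varrho V$ for
a continuous adapted process $\varrho$. Suppose also that on $B$ we have
$\chi_T=1$ and $V_t\le\dot\chi_t/L$ for a.e.\ $t>t_0$. Then there is a scalar
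problem of the form \eqref{form}, with $0\le G\le1$, $G$ $1$-Lipschitz,
$|f|,|D_xf|\le\dot\chi$ and a bang-bang feedback map, such that
\[
\Delta_n(0,0)\ge\frac{e^{-\lambda/8}}{288\,\lambda^2}\,
\bE\big[\one_B(1+Q_{t_0})^{-1/2}\big]
\qquad\text{whenever}\quad n+1\le\frac{L}{64\log(32L/\lambda)}.
\]
\end{prop}

\begin{proof}
Let $w(y):=\lambda^{-2}(1+e^{-\lambda y})^{-1}$. Then $0<w'\le1/(4\lambda)$,
$|w''|\le\lambda w'$ and $|w'''|\le\lambda^2w'$. Moreover,
\begin{equation}\label{logistic}
\tfrac12\lambda^{-2}e^{\lambda y}\le w(y)\le\lambda^{-2}e^{\lambda y},\qquad
w'(y)\ge\tfrac14\lambda^{-1}e^{\lambda y}\qquad\text{for }y\le0.
\end{equation}
Write $y=y(t,x):=x+(1-\chi_t)/2$ and define
\[
f^a(t,x):=-\frac{a\pi_t}{2}\big(\dot\chi_tw'(y)+V_tw''(y)\big)\one_{\{t>t_0\}},
\qquad G(x):=\one_B\big(w(x)-w(-\tfrac14)\big)^+.
\]
For a.e.\ $t>t_0$, the $\cF^W_t$-measurable event $\{V_t>\dot\chi_t/L\}$ meets $B$
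in a null set. Hence $\pi_tV_t\le\pi_t\dot\chi_t/L$, and
\begin{equation}\label{secondorder}
\pi_tV_t|w''|\le\tfrac14\pi_t\dot\chi_tw'.
\end{equation}
The stated bounds on the data follow. The Hamiltonian is linear in $a$, and we
break ties in favor of $a=0$. By \eqref{secondorder}, the action $0$ is selected
whenever $p\le\pi_tw'(y)/4$.

Put $U(t,x):=w(y(t,x))$. Under $\bP^\alpha$ and after $t_0$, the bounded process
$\pi_sU(s,X_s)+\int^sf^\alpha\,dr$ has drift
\[
\pi\Big[(\alpha-\tfrac12)\dot\chi w'+\tfrac12Vw''\Big]
-\frac{\alpha\pi}{2}(\dot\chi w'+Vw'')
=-\frac{(1-\alpha)\pi}{2}\,(\dot\chi w'-Vw'').
\]
This is nonpositive by \eqref{secondorder}, and it vanishes for $\alpha=1$. At the
terminal time, $\pi_TU(T,\cdot)=\one_Bw$ and
$\one_B(w-w(-\frac14))\le G\le\one_Bw$. Therefore
\begin{equation}\label{sandwich}
Y^\alpha_s\le\pi_sU(s,X_s),\qquad
\widehat v(t_0,x)\ge\pi_{t_0}\big(U(t_0,x)-w(-\tfrac14)\big).
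\end{equation}

We apply Lemma \ref{lem:barrier} with
\[
\mu:=\frac L2,\qquad h:=\frac4L\log\frac{32L}{\lambda},\qquad
\Gamma_t:=-\frac12+\frac{\chi_t}{4}.
\]
Here $\mu h\ge1$. Condition (a) holds because $\pi V\le\pi\dot\chi/L$ and
$\Gamma_T\le-1/4$. Condition (b) follows from \eqref{sandwich} and
$J^n_t=w(-\chi_t/4-nh)$. For (c), let $x=\Gamma^n_t-z$ with $z\ge h$, so that
$y=-\chi_t/4-nh-z$. Since $\lambda\le\mu/2$, \eqref{logistic} gives
\begin{equation}\label{Jbound}
J^n_te^{-\mu z}\le\lambda^{-2}e^{\lambda y}e^{-(\mu-\lambda)z}
\le\lambda^{-2}e^{\lambda y}e^{-\mu h/2}
=\frac{\lambda}{64\mu}\,\lambda^{-2}e^{\lambda y}.
\end{equation}
Thus $2\mu J^n_te^{-\mu z}\le w'(y)/8$, and (c) holds.

The hypothesis on $n$ says that $(n+1)h\le1/16$. Take $t=t_0$ and
$y=x+\frac12\in[-\frac18,-\frac1{16}]$. Then $z=-nh-y\ge h$, and
$w(-\frac14)\le e^{-2}\lambda^{-2}e^{\lambda y}$ because $\lambda\ge16$. By
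\eqref{valuebarrier}, \eqref{logistic}, \eqref{sandwich} and \eqref{Jbound},
\[
(\widehat v-v^n)(t_0,x)
\ge\pi_{t_0}\lambda^{-2}e^{\lambda y}\Big(\frac12-e^{-2}-\frac1{128}\Big)
\ge\frac13\pi_{t_0}\lambda^{-2}e^{-\lambda/8}.
\]
Apply \eqref{timezero} with $\rho=1/32$, and translate the data so that $x_0=0$.
\end{proof}

The second family is regular. In return, it needs $B$ to be likely given
$\cF^W_{t_0}$.

\begin{prop}\label{prop:second}
Let $V$ be positive and continuous, $0<\ell\le1\wedge T$, $t_0=T-\ell$ and
$L\ge128$. Put $B=\{V\le\ell/L\text{ on }[t_0,T]\}$. There is a regular scalar
problem of the form \eqref{form}, with $|b|\le1$, $f^a=-a-a^2/2$ and regularity
constants independent of $\ell$ and $L$, such that
\[
\Delta_n(0,0)\ge\frac{\ell^2}{72}\,
\bE\big[\one_{\{\pi_{t_0}\ge1/2\}}(1+Q_{t_0})^{-1/2}\big]
\qquad\text{whenever}\quad n+1\le\frac{L}{8\log(8L)}.
\]
\end{prop}

\begin{proof}
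Fix $g\in C_c^\infty((0,1))$ with $0\le g\le8$ and $g=8$ on
$[\frac1{16},\frac9{16}]$. Set
\[
\dot\chi_t:=\min\{1,\,8(t-t_0)^+/\ell\},\qquad G(x):=\one_B\,\ell\,g(x/\ell).
\]
The unique maximizer is the projection of $\dot\chi_tp-1$ onto $[0,1]$. It is
$1$-Lipschitz in $p$ and vanishes for $p\le1$. Since $\sup_af^a=0$, the problem is
regular, with uniform constants.

Apply Lemma \ref{lem:barrier} with
\[
U:=8\ell,\qquad \mu:=\frac{L}{2\ell},\qquad h:=\frac{\log(8L)}{\mu},\qquad
\Gamma_t:=-\frac{T-t}{4}.
\]
Condition (a) holds because $\pi V\le\pi\ell/L$. Condition (b) holds because
$f\le0$ and $G\le8\ell\one_B$. Condition (c) holds because
$2\mu\cdot8\ell\,e^{-\mu h}=1$. The hypothesis on $n$ says that
$(n+1)h\le\ell/4$. For $x\in[-\frac34\ell,-\frac12\ell]$ we thus have
$\Gamma^n_{t_0}-x\ge h$, and \eqref{valuebarrier} gives $v^n(t_0,x)\le\ell/L$.

Starting from such an $x$, the action $1$ produces the displacement
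$\chi_T=\frac{15}{16}\ell$, and $x+\chi_T\in[\frac3{16}\ell,\frac7{16}\ell]$. Given
$W$, and on $B$, the noise after $t_0$ has variance at most $\ell^2/L$. By
Chebyshev's inequality, its modulus is at most $\ell/8$ with probability at least
$1/2$. Hence $\widehat v(t_0,x)\ge4\ell\pi_{t_0}-\frac32\ell$. It follows that
$(\widehat v-v^n)(t_0,x)\ge\ell/3$ on $\{\pi_{t_0}\ge1/2\}$. Apply
\eqref{timezero} with $\rho=\ell/8$, and translate the data so that $x_0=0$.
\end{proof}

Each of these problems is slow for a finite range of $n$. The spare coordinate of
$W$ lets us combine them.

\begin{lem}\label{lem:mix}
Let $(\mathsf P_i)$ be countably many scalar problems of the form \eqref{form},
with a common $R$ and a common clock, whose data depend on $W$ only through $W'$.
Suppose that they coincide up to a stopping time $\varsigma\in(0,T]$ of $W'$, and
that $b=0$ and $f\le0$ before $\varsigma$. Let $(p_i)$ be probability weights. There
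is an $\cF^W_\varsigma$-measurable index $I$ such that the problem with the data of
$\mathsf P_I$ satisfies
\[
\Delta_n(0,0)=\sum_ip_i\,\Delta^{(i)}_n(0,0),\qquad n\ge0.
\]
\end{lem}

\begin{proof}
The variable $W^m_\varsigma/\sqrt\varsigma$ is standard normal and independent of
$(W',\tW)$. Let $I$ be a function of it with law $(p_i)$. The data of $\mathsf P_I$
are predictable, and they satisfy Assumption \ref{ass}. Since
$\{I=i\}\in\cF_\varsigma$, induction in \eqref{iteration} shows that on this event
the iterates agree after $\varsigma$ with those of $\mathsf P_i$.

Before $\varsigma$ the iterates have no drift and earn no running reward, so
$Y^n_0=\bE Y^n_\varsigma$. By the construction in Lemma \ref{lem:feedback},
$Y^{n,(i)}_\varsigma$ is a function of $(W',\tW)$. Hence
$Y^n_0=\sum_ip_iY^{n,(i)}_0$. Letting $n\to\infty$ and using Theorem
\ref{thm:upper}, we get the same identity for the optimal values. Subtracting the
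two identities finishes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:lower}--\ref{thm:heston}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For $\lambda=2^i$ and $L=2^j$ with $4\le i\le j-2$, apply Proposition
\ref{prop:first} with
\[
t_0=0,\qquad \dot\chi_t=\frac{\kappa_t}{L}\one_{\{1<\Lambda_t<L+1\}},\qquad
V_t=\frac{\dot\chi_t}{L},\qquad B=\{\Lambda_T\ge L+1\}.
\]
Here $|\eta^a|^2\le L\dot\chi\le\kappa$, so $\Lambda$ is a clock, and we may take
$R=4$. All coefficients vanish up to $\varsigma=T\wedge\inf\{t:\Lambda_t\ge1\}$.
Combine these problems by Lemma \ref{lem:mix}, with weights proportional to
$(ij)^{-2}$. For each such pair $(\lambda,L)$, the resulting problem satisfies
\begin{equation}\label{mixed}
\Delta_n(0,0)\ge\frac{c\,e^{-\lambda/4}}{(\log L)^2}\,\bP(\Lambda_T\ge L+1)
\qquad\text{whenever}\quad n+1\le\frac{L}{64\log(32L/\lambda)},
\end{equation}
with an absolute constant $c$. Given $n\ge2$, take $\lambda=16$ and the least
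admissible $L$. Then $L+1\le Cn\log n$, and the first claim follows.

Suppose now that $\Lambda_T$ has no exponential moment, and fix $\delta=2^{-r}$
with an integer $r\ge2$. There are infinitely many $L=2^j$ with
$\bP(\Lambda_T\ge L+1)\ge e^{-\delta L}$, since otherwise the tail of $\Lambda_T$
would decay exponentially. For large such $L$, use \eqref{mixed} with
$\lambda=\delta L$ and $n=\lfloor L/(64\log(32/\delta))\rfloor-1$. This gives
\[
\limsup_{n\to\infty}\frac1n\log\Delta_n(0,0)\ge-80\,\delta\log(32/\delta).
\]
Let $\delta\to0$. Since $\Delta_n\le R$, we get $\limsup_n\Delta_n(0,0)^{1/n}=1$.
The other direction of the equivalence is Theorem \ref{thm:upper}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bergomi}]
Put $\xi_t:=\log V_t-\bE\log V_t$. The mean and covariance of $\log V$ are
continuous. A problem with variance at least $V$ has a clock with
$\Lambda_T\le Ce^{\max(-\xi)}$. By \eqref{borell},
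\[
\bP(\Lambda_T>L)\le\exp\Big(-(1+o(1))\frac{(\log L)^2}{2\Sigma^2}\Big).
\]
The upper bound follows from Theorem \ref{thm:upper}(ii) on letting
$\eps\downarrow0$.

For the example, take the problems of Proposition \ref{prop:second} with
$\ell=2^{-i}(1\wedge T)$, $i\ge1$, and $L=2^j$, $j\ge7$. Combine them by Lemma
\ref{lem:mix}, with $\varsigma=T/2$ and weights proportional to $(ij)^{-2}$. The
resulting problem is regular.

Fix a large $i$. Let $t_0=T-\ell$ and $\Sigma_0^2:=\Var\xi_{t_0}$, and write
\[
\xi_t=\gamma_t\,\xi_{t_0}+\xi'_t,\qquad
\gamma_t:=\bE[\xi_t\xi_{t_0}]/\Sigma_0^2,\qquad \gamma_*:=\min_{[t_0,T]}\gamma.
\]
The continuous process $\xi'$ is independent of $\xi_{t_0}$. As $i\to\infty$ we have
$\Sigma_0\to\Sigma$ and $\gamma_*\to1$, so we may assume that both are positive.
Constants below may depend on $i$, but not on $L$. Choose $C_0$ so that
$E':=\{\max|\xi'|\le C_0\}$ has probability at least $7/8$. Put
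\[
u:=\gamma_*^{-1}\Big(\log\frac L\ell+C_0+\max_t|\bE\log V_t|\Big),\qquad
E:=\{-u-1\le\xi_{t_0}\le-u\}\in\cF^W_{t_0}.
\]
On $E\cap E'$ we have $V\le\ell/L$ throughout $[t_0,T]$, and $Q_{t_0}\le Ce^{Cu}$.
In particular $E\cap E'\subset B$. By independence,
$\bE[(1-\pi_{t_0})\one_E]\le\bP(E)/8$, and Markov's inequality gives
$\bP(E\cap\{\pi_{t_0}<1/2\})\le\bP(E)/4$. Thus $E\cap E'\cap\{\pi_{t_0}\ge1/2\}$
has probability at least $\bP(E)/2$. As $L\to\infty$,
\[
\bE\big[\one_{\{\pi_{t_0}\ge1/2\}}(1+Q_{t_0})^{-1/2}\big]\ge c\,e^{-Cu}\,\bP(E)
=\exp\Big(-(1+o(1))\frac{(\log L)^2}{2\gamma_*^2\Sigma_0^2}\Big).
\]
Given $n$, take the least $L=2^j\ge128$ with $n+1\le L/(8\log(8L))$. Then
$\log L\sim\log n$, and the weight of the pair $(i,j)$ is at least $c/(\log n)^2$.
Therefore
\[
\liminf_{n\to\infty}\frac{\log\Delta_n(0,0)}{(\log n)^2}
\ge-\frac1{2\gamma_*^2\Sigma_0^2}.
\]
Let $i\to\infty$ and combine this with the upper bound.
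\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:heston}]
Feller's condition ensures that $V>0$. We recall the standard argument showing that
$\int_0^TV_t^{-1}dt$ has an exponential moment. Since $2k_0>\nu^2$, there is
$p\in(0,1)$ with $\theta:=pk_0-\frac12p(p+1)\nu^2>0$. By It\^o's formula,
\[
V_t^{-p}\exp\Big(\theta\int_0^tV_s^{-1}ds-pk_1t\Big)
\]
is a positive local martingale, hence a supermartingale. As $\bE V_T^p<\infty$, the
Cauchy--Schwarz inequality gives $\bE\exp(\frac\theta2\int_0^TV_t^{-1}dt)<\infty$.
Theorem \ref{thm:upper}(i) now yields the upper bound.

For the example, fix $n$ and apply Proposition \ref{prop:first} with
\[
L=311(n+1),\qquad\lambda=\frac L4,\qquad t_0=\frac T2,\qquad
\dot\chi_t=\frac2T\one_{\{t>t_0\}},\qquad
B=\Big\{V\le\frac{2}{TL}\text{ on }[t_0,T]\Big\}.
\]
The condition on $n$ holds because $64\log128<311$.

Choose an integer $N\ge4k_0/\nu^2$. By the comparison theorem for one-dimensional
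SDEs \cite[Chapter IX]{RY}, we have $V\le\overline V$, where
\[
d\overline V_t=\tfrac14N\nu^2\,dt+\nu\overline V_t^{1/2}\,dW^1_t,\qquad
\overline V_0=V_0.
\]
The process $\overline V$ has the law of $|z+\frac\nu2\mathbf B|^2$, where
$\mathbf B$ is an $N$-dimensional Wiener process and $|z|^2=V_0$. By
\eqref{smallball}, with probability at least $ce^{-CL}$ the path
$z+\frac\nu2\mathbf B_t$ stays within distance $(2/(TL))^{1/2}$ of $z(1-2t/T)^+$ on
$[0,T]$. Hence $\bP(B\cap\{Q_{t_0}\le C\})\ge ce^{-CL}$, and the $n$-th problem
satisfies $\Delta_n(0,0)\ge e^{-C(n+1)}$. Combining these problems by Lemma
\ref{lem:mix}, with $\varsigma=T/2$ and weights proportional to $(n+1)^{-2}$, gives
the required example.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For bounded rewards, exponential convergence of policy iteration extends beyond the
super-parabolic setting of \cite{MQ}. Over the class of all problems with a given
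clock, it holds exactly when the clock has an exponential moment. With bounded
drift, the Heston model under the strict Feller condition retains a geometric
rate. The rough Bergomi model does not, even for regular problems.

Three questions remain open. The general upper and lower bounds differ by
logarithmic factors and by the power $1-\eps$. The examples in Theorems
\ref{thm:lower} and \ref{thm:heston} have discontinuous feedback maps, and we do not
know whether those lower bounds persist for uniformly Lipschitz ones. Finally, for a
prescribed variance and bounded drift, we have shown only that an exponential moment
of $\int_0^TV_t^{-1}dt$ is sufficient. In particular, the Heston model with
$2k_0\le\nu^2$ is not settled.

\end{document}
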